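# The discrete Nerlove-Arrow model: A short proof of the explicit solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artzrouni and Cassagnard solved the finite-horizon discrete Nerlove-Arrow problem for a concave, non-decreasing, differentiable payoff function and a price of capital in the non-trivial range. We give a short proof of their result. One exchange, applied repeatedly, removes all late purchases without lowering the payoff. What remains is a sum of functions of one variable, which is maximized term by term. The solution emerges as a single formula, which contains all the cases of the original statement and corrects it in one boundary case. The solution is unique if the payoff function is strictly concave.

**Keywords:** Nerlove-Arrow, irreversible investment, exchange argument, turnpike.

**JEL Classification:** C61, O21.

## 1 Introduction

Nerlove and Arrow (1962) asked how a firm should time its purchases of a capital, goodwill in their case, that yields a profit, depreciates, and cannot be resold. Over a long finite horizon the answer has three phases. The capital moves to a "turnpike" level, stays there, and is finally allowed to run down.

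Artzrouni and Cassagnard (2010, Proposition 3), hereafter AC, made this picture explicit in discrete time. Their proof is by dynamic programming. It establishes a chain of inequalities between thresholds, determines the shape of the Bellman functions by three inductions, and then follows the optimal iteration through each case. According to its abstract, their related article (Artzrouni and Cassagnard, n.d.) also uses dynamic programming.

Two general methods apply as well. One is the theory of irreversible investment (Arrow, 1966; Riedel and Su, 2011; Chiarolla and Ferrari, 2014), in which a candidate path is verified through conditions on its shadow price at every date. The other is separable optimization under chain constraints, solved by pooling adjacent variables (Ayer et al., 1955; Best, Chakravarti and Ubhaya, 2000).

Our proof draws on two old ideas. Writing the payoff as a sum of net profits and maximizing each one separately goes back to Nerlove and Arrow (1962), and underlies the most rapid approach paths of Spence and Starrett (1975). Our exchange is a pooling step of the kind just mentioned. The auxiliary functions, their recursion and the thresholds are those of AC. What we add is the observation that one identity, evaluated at the turnpike level, both justifies the exchange and makes the term-by-term maximizer feasible. No result from these works is assumed.

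Section 2 sets up the model. Section 3 gives the assumptions and the two preliminary results. Section 4 states the solution, and Section 5 illustrates the boundary case in which AC's statement needs correcting. Section 6 compares the proofs. Our proofs are given in full in the Appendix.

## 2 Discrete Nerlove-Arrow model

### 2.1 The problem

Let $\pi$ be the payoff function, $\beta>0$ the price of capital, $\delta\in(0,1)$ the depreciation rate and $r\ge0$ the discount rate. Put

$$a=1-\delta,\qquad b=\frac1{1+r},\qquad \rho=ab<1 .$$

Fix a horizon $k\ge2$ and an initial capital $K_0\ge0$. A path $K_1,\dots,K_{k-1}$ is *feasible* if $K_m\ge aK_{m-1}$ for each $m$. Following AC, we call $K_m$ *sticky* when equality holds.

The expenditures are $z_m=\beta(K_{m+1}-aK_m)$ for $0\le m\le k-2$. We take $z_{k-1}=0$, since spending in the last period brings no return. The problem is to maximize

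$$P=\sum_{m=0}^{k-1}b^m\bigl(\pi(K_m)-z_m\bigr)\tag{1}$$

over feasible paths.

### 2.2 Separable formulation

Define

$$J(K)=b\pi(K)-(1-\rho)\beta K,\qquad H_s(K)=\sum_{q=1}^{s}b^q\pi(a^{q-1}K)-\beta K\quad(s\ge1).\tag{2}$$

These are the functions $J^*$ and $H_s^*$ of AC, since $1-\rho=b(r+\delta)$. The first is the net profit from holding $K$ for one period. The second is the net profit from buying $K$ and letting it decay over $s$ periods. Substitution gives

$$H_{s+1}(K)=J(K)+bH_s(aK).\tag{3}$$

For $1\le n\le k-1$, say that a path *decays after $n$* if $K_m$ is sticky for all $m>n$. Every path decays after $k-1$. The payoff of a path that decays after $n$ is

$$P=\pi(K_0)+\beta aK_0+\sum_{m=1}^{n-1}b^{m-1}J(K_m)+b^{n-1}H_{k-n}(K_n).\tag{4}$$

To see this, collect terms in (1). For $1\le m<n$, those containing $K_m$ are $b^m\pi(K_m)-b^{m-1}\beta K_m+b^m\beta aK_m=b^{m-1}J(K_m)$. The capital $K_n$ costs $b^{n-1}\beta K_n$ and earns all the payoffs from period $n$ on, which gives the last term.

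## 3 Assumptions and preliminary results

### 3.1 Assumptions

Throughout, $\pi$ is continuous, concave and non-decreasing on $[0,\infty)$, and differentiable on $(0,\infty)$. Its derivative $\dot\pi$ is then continuous and non-increasing, with limits $\dot\pi(0)\le\infty$ at $0$ and $d\ge0$ at infinity. As in AC, the price lies in the non-trivial range

$$\frac d{r+\delta}<\beta<\frac{\dot\pi(0)}{r+\delta}.\tag{5}$$

The functions $J$ and $H_s$ are concave. For statements about uniqueness only, we also use the condition

**(U)** Each of $J,H_1,H_2,\dots$ has only one maximizer on $[0,\infty)$.

This holds when $\pi$ is strictly concave. It is implicit in AC, who treat the root of each derivative as unique.

### 3.2 The thresholds

By (5) we can fix $K^*>0$ with $\dot\pi(K^*)=\beta(r+\delta)$. Then $\dot J(K^*)=0$, so $K^*$ maximizes $J$. Let $c_s$ be the largest maximizer of $H_s$ on $[0,\infty)$, and let

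$$p^*=\max\{s\ge1:\ c_s\le K^*\}.\tag{6}$$

**Proposition 1.** *The numbers $c_s$ and $p^*$ are well defined, and:*

1. *for $1\le s<p^*$, the function $H_s$ is non-increasing on $[aK^*,\infty)$;*
2. *$c_{p^*}\ge aK^*$.*

*Proof.* See Appendix A.1. □

### 3.3 Removal of late purchases

Put

$$t=\max(1,\,k-p^*).\tag{7}$$

A purchase that takes effect after period $t$ is never needed. It can be brought forward by one period, as far as this does not raise the capital above $K^*$, and the rest of it can be cancelled.

**Proposition 2.** *For every feasible path there is a feasible path that decays after $t$ and has at least the same payoff. Under (U), every optimal path decays after $t$.*

*Proof.* See Appendix A.2. □

## 4 Main result

To state the result in AC's terms as well as ours, let $w=k-1-p^*$ and

$$G_s(K)=\begin{cases}\max(aK,\,c_s)&\text{if }s\le p^*,\\ \max(aK,\,K^*)&\text{if }s>p^*.\end{cases}$$

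Let $I_0=[0,K^*/a)$, and $I_j=[K^*/a^j,\,K^*/a^{j+1})$ for $j\ge1$.

**Proposition 3.** *Under the assumptions of Section 3.1, with or without (U), the path*

$$K_m=\begin{cases}\max(a^mK_0,\ K^*)&\text{if }1\le m<t,\\ \max(a^mK_0,\ a^{m-t}c_{k-t})&\text{if }t\le m\le k-1\end{cases}\tag{8}$$

*is optimal. So is the path generated by*

$$K_m=G_{k-m}(K_{m-1}),\qquad m=1,\dots,k-1.\tag{9}$$

*Under (U) these two paths coincide, and no other path is optimal.*

*For $K_0\in I_j$, the path (8) takes the following forms.*

***Case C1:*** *$w\le0$ (short horizon). Then $K_1=\max(aK_0,c_{k-1})$ and all later values are sticky.*

***Case C2:*** *$w>0$ (long horizon). The last $p^*-1$ values are sticky, and the first $w+1$ are as follows.*

1. *If $j<w$, the first $j$ values are sticky, $K_{j+1}=\dots=K_w=K^*$, and $K_{w+1}=c_{p^*}$.*
2. *If $j=w$, the first $w$ values are sticky and $K_{w+1}=\max(a^{w+1}K_0,\,c_{p^*})$.*
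3. *If $j>w$, they are all sticky.*

*Proof.* See Appendix A.3. □

AC's Subcase C2a is $j=0$, and their Subcase C2b is $j\ge1$. The conclusions above agree with theirs except at one point. When $j=w$, their Eqs. (48)-(49) set $K_{w+1}=c_{p^*}$ and let the capital decay from there. This is correct if $a^{w+1}K_0\le c_{p^*}$. Otherwise that path is infeasible, so the maximum in item 2 is necessary. Their iteration, which is (9), is unaffected.

## 5 Application

Take AC's example $\pi(K)=\mu K^\lambda$ with $\mu>0$ and $0<\lambda<1$. Conditions (5) and (U) hold for every $\beta>0$. With $\theta=ba^\lambda$, setting the derivatives in (2) to zero gives their closed forms

$$K^*=\left(\frac{\lambda\mu}{\beta(r+\delta)}\right)^{1/(1-\lambda)},\qquad c_s=\left(\frac{b\lambda\mu\,(1-\theta^s)}{\beta\,(1-\theta)}\right)^{1/(1-\lambda)}.$$

Their parameters are $\beta=0.4$, $\delta=0.3$, $r=0.25$, $\mu=1$ and $\lambda=0.55$. These give $K^*\approx7.66$, $c_3\approx6.36$ and $c_4\approx8.44$, so $p^*=3$.

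Now let $k=5$ and $K_0=15$, so that $j=w=1$. Without any purchase, $K_1=10.5$ and $K_2=7.35$. The value $K_2=c_3$ prescribed by AC's Eq. (48) would therefore require a negative expenditure. Formula (8) shows that the optimal policy is to buy nothing.

## 6 Discussion

Once the thresholds are known to exist, the argument consists of the identity (11), the exchange (12), and a term-by-term maximization. It needs neither the Bellman functions nor the interlacing of the $c_s$, which are the substance of AC's Propositions 1 and 2. The position of $K_0$ plays no part in the proof of optimality, and the cases are read off at the end.

A verification by first-order conditions must compute shadow prices along the candidate path and check their signs in each of its phases. Here signs are checked only at the two points $K^*$ and $aK^*$, whatever $k$ and $K_0$ may be. No general theorem on pooling is needed, because (12) displays the gain directly. The existence of an optimum is obtained along the way.

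## A Appendix

### A.1 Proof of Proposition 1

We first check the definitions. By (2),

$$\dot H_s(K)=b\sum_{q=0}^{s-1}\rho^q\,\dot\pi(a^qK)-\beta ,\tag{10}$$

which is non-decreasing in $s$. As $K\to\infty$ it tends to a limit at most $d/(r+\delta)-\beta<0$, so $c_s$ exists.

Since $b\dot\pi(K^*)=(1-\rho)\beta$, we have $\dot H_1(K^*)=-\rho\beta<0$. Also $b\dot\pi(a^qK^*)\ge(1-\rho)\beta$, strictly for large $q$ by (5), so $\dot H_s(K^*)>0$ for large $s$. Hence $c_1\le K^*<c_s$ for all large $s$, and $p^*$ exists.

Now differentiate (3) at $K^*$, where $\dot J$ vanishes:

$$\rho\,\dot H_s(aK^*)=\dot H_{s+1}(K^*).\tag{11}$$

For $s<p^*$ the right side is at most $\dot H_{p^*}(K^*)$, which is non-positive because $c_{p^*}\le K^*$. For $s=p^*$ it is non-negative because $c_{p^*+1}>K^*$. Since $H_s$ is concave, these two signs give assertions 1 and 2. □

### A.2 Proof of Proposition 2

Take a feasible path that decays after some $n>t$. Then $n\ge2$, and $s=k-n$ is less than $p^*$. Put $u=K_{n-1}$ and $v=K_n/a$, so that $u\le v$. Let $x$ be the point of $[u,v]$ nearest to $K^*$.

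Replace $K_{n-1},K_n,K_{n+1},\dots$ by $x,ax,a^2x,\dots$. The new path is feasible because $x\ge u$, and it decays after $n-1$. Both paths decay after $n$, so by (4) the payoff changes by

$$b^{n-2}\bigl[J(x)-J(u)\bigr]+b^{n-1}\bigl[H_s(ax)-H_s(av)\bigr].\tag{12}$$

Neither bracket is negative:

- If $x\ne u$, then $u<x\le K^*$, and $J$ is non-decreasing on $[0,K^*]$.
- If $x\ne v$, then $K^*\le x<v$, and $H_s$ is non-increasing on $[aK^*,\infty)$ by Proposition 1.

Applying this step for $n=k-1,k-2,\dots,t+1$ proves the first claim.

Under (U) both monotonicities are strict, since a concave function that is constant on an interval is maximal there. A step that changes the path has $u<v$, so it strictly raises the payoff. An optimal path is therefore left unchanged, and so decays after $t$. □

### A.3 Proof of Proposition 3

*Optimality and uniqueness.* By Proposition 2 it suffices to maximize (4), with $n=t$, over feasible paths that decay after $t$. Every feasible path satisfies $K_m\ge a^mK_0$. On a half-line $[L,\infty)$, a concave function with global maximizer $c$ is largest at $\max(L,c)$. Hence (8) maximizes every term of (4) subject to these lower bounds alone.

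The path (8) decays after $t$ and has $K_1\ge aK_0$. If $2\le m\le t$, then $k-t=p^*$, and $aK^*\le c_{p^*}\le K^*$ gives

$$aK_{m-1}=\max(a^mK_0,\,aK^*)\le K_m .$$

So (8) is feasible, and hence optimal. Under (U), every optimal path decays after $t$ and each term of (4) has only one maximizer on its half-line. The optimum is then unique.

*The iteration.* We have $t=1$ exactly when $k-1\le p^*$. Thus (8) shows that $G_{k-1}(K_0)$ is an optimal first move, for every horizon and every initial capital. After that move, what remains is the same problem with horizon $k-1$ and initial capital $K_1$. Repeating the move gives the path (9), which is therefore optimal.

*The cases.* If $w\le0$, then $t=1$ and (8) is Case C1.

If $w>0$, then $t=w+1$ and $K_{w+1}=\max(a^{w+1}K_0,c_{p^*})$. For $m\ge1$ we have $a^mK_0\ge K^*$ exactly when $m\le j$, which gives the stated values of $K_1,\dots,K_w$. If $j<w$, then $a^{w+1}K_0<aK^*\le c_{p^*}$, so $K_{w+1}=c_{p^*}$. If $j>w$, then $a^{w+1}K_0\ge K^*\ge c_{p^*}$, so $K_{w+1}$ is sticky. □

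## References

Arrow, K.J. (1966) Optimal capital policy with irreversible investment, Technical Report 146, Institute for Mathematical Studies in the Social Sciences, Stanford University.

Artzrouni, M. and Cassagnard, P. (2010) The discrete Nerlove-Arrow model: Explicit solutions, CATT Working Paper No. 3, University of Pau. HAL: hal-01880358.

Artzrouni, M. and Cassagnard, P. (n.d.) Nerlove-Arrow: A new solution to an old problem. HAL: hal-01881901.

Ayer, M., Brunk, H.D., Ewing, G.M., Reid, W.T. and Silverman, E. (1955) An empirical distribution function for sampling with incomplete information, Annals of Mathematical Statistics, 26: 641-647.

Best, M.J., Chakravarti, N. and Ubhaya, V.A. (2000) Minimizing separable convex functions subject to simple chain constraints, SIAM Journal on Optimization, 10(3): 658-672.

Chiarolla, M.B. and Ferrari, G. (2014) Identifying the free boundary of a stochastic, irreversible investment problem via the Bank-El Karoui representation theorem, SIAM Journal on Control and Optimization, 52(2). arXiv:1108.4886.

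Nerlove, M. and Arrow, K.J. (1962) Optimal advertising policy under dynamic conditions, Economica, 29(114): 129-142.

Riedel, F. and Su, X. (2011) On irreversible investment, Finance and Stochastics, 15: 607-633.

Spence, M. and Starrett, D. (1975) Most rapid approach paths in accumulation problems, International Economic Review, 16(2): 388-403.
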